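# A short convergence proof for the improved push-sum algorithm with multiple local constraints under constraint regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu et al. (2023) proposed a projected push-sum algorithm for minimizing a sum of convex functions over the intersection of $N$ compact convex sets on a fixed, strongly connected digraph. This paper gives a short, self-contained proof that all agents converge to a common optimal solution, under their step-size rule and the constraint regularity inequality that they use. The proof rests on a single one-step inequality and needs no mixing estimate or convolution bound. Xu et al. regard regularity as a consequence of compactness. We show that it is not, and that their conclusion can fail without it in dimension three. Without regularity, the agents still reach consensus and approach the optimal set, so they converge whenever the optimal solution is unique.

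**Key words:** Distributed optimization; Nonidentical constraints; Push-sum; Constraint regularity

## 1 Introduction

Distributed projected subgradient methods were analyzed for balanced graphs by Nedić et al. (2010). For unbalanced graphs, Nedić and Olshevsky (2015) treated unconstrained problems by push-sum, and Zimmermann et al. (2020) added projection onto a common set. Mai and Abed (2019) handled nonidentical sets with row-stochastic weights under a regularity assumption. Xu et al. (2023) combined push-sum with projections onto nonidentical sets. Their Theorem 1 is the subject of this paper.

The only earlier proof of that theorem known to us is theirs, which follows Mai and Abed (2019). It bounds the disagreement by a geometric convolution of all past step sizes and projection errors, using the mixing of matrix products. It then derives a descent inequality and enlarges the Lyapunov function to absorb the convolution. Two lemmas on scalar sequences finish the argument. The descent inequality treats the averaging step by Jensen's inequality, as do the related analyses of Margellos et al. (2018) and Zimmermann et al. (2020). This discards the decrease produced by averaging, so consensus must be recovered separately.

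The closest ideas to ours keep that decrease. Nedić and Liu (2014) did so for constrained consensus without an objective, using the same type of weighted quadratic function. Nedić et al. (2022) bounded it along paths of the graph for the unconstrained, strongly convex push-pull method.

In this paper, averaging, gradient descent, and projection are treated as one step. The three-point identity is applied along each edge, between the sender's old state and the receiver's new state. The resulting sum of squares controls the disagreement, the motion of the agents, and, under regularity, their infeasibility. Completing one square then proves the theorem. The mixing estimate, the projection errors, the convolution, and both sequence lemmas are no longer needed.

One correction to the original statement is necessary. Its proof uses the regularity inequality (2) below, which Remark 1 of Xu et al. (2023) incorrectly deduces from compactness. **With (2), we prove the theorem in full** (Theorem 1). **With compactness alone, the theorem is false** (Proposition 1), although convergence to the optimal set still holds (Theorem 2). The last two results are not used in the proof of Theorem 1.

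## 2 Preliminaries

The norm is Euclidean, and $P_K$ is the projection onto a nonempty closed convex set $K$. We use the standard projection inequality

$$\langle P_K(u)-u,\;P_K(u)-z\rangle\le 0\qquad(u\in\mathbb R^n,\ z\in K)\tag{P}$$

and the three-point identity, familiar from proximal methods (Chen and Teboulle, 1993),

$$2\langle u-v,\;u-z\rangle=\|u-z\|^2-\|v-z\|^2+\|u-v\|^2.\tag{T}$$

A weight matrix of a digraph $\mathcal G$ on $\{1,\dots,N\}$ is a nonnegative matrix $B$ such that $B_{ij}>0$ exactly when $i=j$ or $j$ sends to $i$. The positive diagonal is the usual push-sum convention, followed by Zimmermann et al. (2020) and in the example of Xu et al. (2023). Without it, two agents could exchange their states forever. Let $b$ be the smallest positive entry of $B$.

## 3 Main results

### 3.1 Problem formulation

The problem is

$$\min_{y\in Y}\ f(y)=\sum_{i=1}^N f_i(y),\qquad Y=\bigcap_{i=1}^N Y_i\ne\varnothing,\tag{1}$$

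where each $f_i:\mathbb R^n\to\mathbb R$ is convex and each $Y_i\subseteq\mathbb R^n$ is compact and convex. Let $f^*$ be the optimal value and $Y^*$ the optimal set, which is nonempty and compact. The agents communicate over a fixed digraph $\mathcal G$ with a column-stochastic weight matrix $B$.

**Assumption 1** Each $f_i$ is continuously differentiable.

**Assumption 2** $\mathcal G$ is strongly connected.

The constraints are *regular* if there is $R>0$ such that

$$\operatorname{dist}(y,Y)\le R\max_{i}\operatorname{dist}(y,Y_i)\qquad\text{for all }y\in\bigcup_{i}Y_i.\tag{2}$$

**Remark 1** This is exactly inequality (2) of Xu et al. (2023). It holds with $R=1$ when $n=1$. It also holds when the sets are polyhedra (Hoffman, 1952) or $Y$ has an interior point (see Mai and Abed, 2019). It fails for the unit discs centered at $(0,\pm1)$. Indeed, for small $\theta>0$, the point $(\sin\theta,1-\cos\theta)$ of the upper disc is at distance at least $\sin\theta$ from $Y=\{0\}$, but within $2(1-\cos\theta)\le\theta^2$ of the lower disc.

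### 3.2 Distributed algorithm

Starting from $x_i(0)=1$ and arbitrary $y_i(0)\in\mathbb R^n$, the algorithm of Xu et al. (2023) is

$$x_i(t+1)=\sum_j B_{ij}x_j(t),\tag{3a}$$

$$y_i(t+1)=P_{Y_i}\!\left(\frac{\sum_j B_{ij}x_j(t)\,y_j(t)-\alpha(t)\nabla f_i(y_i(t))}{x_i(t+1)}\right).\tag{3b}$$

Throughout, the step sizes are positive, with $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$. Note that $y_i(t)\in Y_i$ for $t\ge1$. Put

$$M=\max_i\max_{y\in Y_i}\|\nabla f_i(y)\|<\infty.$$

### 3.3 Convergence analysis

Lemma 1 is the standard bound on the push-sum weights, with its usual proof (cf. Nedić et al., 2022, Lemma 3.4). Lemma 2 is the one-step inequality, and Theorem 1 follows by summing it.

**Lemma 1** Under Assumption 2, $b^{N-1}\le x_i(t)\le N$ for all $i$ and $t$.

**Proof** Column stochasticity gives $\sum_i x_i(t)=N$. For $t<N$, we have $x_i(t)\ge (B_{ii})^t\ge b^{N-1}$. Any node reaches any node in exactly $N-1$ steps if self-loops are allowed, so every entry of $B^{N-1}$ is at least $b^{N-1}$. For $t\ge N$, the lower bound therefore follows from $x(t)=B^{N-1}x(t-N+1)$. ∎

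For $t\ge 1$, define

$$V_t(z)=\sum_i x_i(t)\|y_i(t)-z\|^2,\qquad s(t)=P_Y(y_1(t)),\qquad d(t)=\|y_1(t)-s(t)\|.$$

Let $\delta(t)$ be the diameter of the old and new states taken together:

$$\delta(t)=\operatorname{diam}\{y_i(t),\,y_i(t+1):1\le i\le N\}.$$

**Lemma 2** Let Assumptions 1 and 2 hold, and put $c=b^N/(4N^2)$. For all $t\ge1$ and $z\in Y$,

$$V_{t+1}(z)-V_t(z)+c\,\delta^2(t)+2\alpha(t)\big(f(s(t))-f(z)\big)\le 2NM\alpha(t)\big(2\delta(t)+d(t)\big).\tag{4}$$

**Proof** Omit the argument $t$, and write $y_i^+=y_i(t+1)$, $g_i=\nabla f_i(y_i)$, and $w_{ij}=B_{ij}x_j(t)$. Then

$$\sum_j w_{ij}=x_i(t+1),\qquad \sum_i w_{ij}=x_j(t).$$

Applying (P) to (3b) and multiplying by $x_i(t+1)$ gives

$$\sum_j w_{ij}\langle y_i^+-y_j,\;y_i^+-z\rangle\le\alpha\langle g_i,\;z-y_i^+\rangle.$$

Apply (T) to each term on the left and sum over $i$:

$$V_{t+1}(z)-V_t(z)+\sum_{i,j}w_{ij}\|y_i^+-y_j\|^2\le2\alpha\sum_i\langle g_i,\;z-y_i^+\rangle.\tag{5}$$

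For the left side, form an undirected graph on the $2N$ labels $y_j,y_i^+$ by joining $y_j$ to $y_i^+$ whenever $B_{ij}>0$. It is connected, because $\mathcal G$ is connected and each $y_i$ is joined to $y_i^+$. Two states at distance $\delta$ are thus linked by a path with fewer than $2N$ edges, so some edge has length at least $\delta/(2N)$. Its weight $w_{ij}$ is at least $b^N$ by Lemma 1. Hence

$$\sum_{i,j}w_{ij}\|y_i^+-y_j\|^2\ge c\,\delta^2.$$

For the right side, note that $y_i,s\in Y_i$, that $\|y_i-y_i^+\|\le\delta$, and that $\|y_i-s\|\le\delta+d$. The gradient inequality for $f_i$, first at $y_i$ and then at $s$, gives

$$\langle g_i,\;z-y_i^+\rangle\le f_i(z)-f_i(y_i)+M\delta\le f_i(z)-f_i(s)+M(2\delta+d).$$

Substituting both bounds into (5) yields (4). ∎

**Theorem 1** Let Assumptions 1 and 2 and inequality (2) hold. Then there is $y^*\in Y^*$ such that the iterates of algorithm (3) satisfy $y_i(t)\to y^*$ for every $i$.

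**Proof** Let $t\ge1$. Since $y_i(t)\in Y_i$ for all $i$, inequality (2) at $y_1(t)$ gives $d(t)\le R\delta(t)$. The right side of (4) is therefore at most

$$2NM(R+2)\alpha(t)\delta(t)\le\frac c2\delta^2(t)+C\alpha^2(t),\qquad C=\frac{2N^2M^2(R+2)^2}{c}.$$

Set $L_t(z)=V_t(z)+C\sum_{k\ge t}\alpha^2(k)\ge0$. For every $z\in Y^*$, we obtain

$$\frac c2\delta^2(t)+2\alpha(t)\big(f(s(t))-f^*\big)\le L_t(z)-L_{t+1}(z).\tag{6}$$

Both terms on the left are nonnegative, since $s(t)\in Y$. Thus both are summable, and $L_t(z)$ is nonincreasing. In particular, $\delta(t)\to0$, and $\sum_t\alpha(t)=\infty$ forces $\liminf_t f(s(t))=f^*$.

By compactness, a subsequence of $s(t)$ converges to some $y^*\in Y^*$. Since $\|y_i(t)-s(t)\|\le(R+1)\delta(t)$ and $x_i(t)\le N$, we have $L_t(y^*)\to0$ along this subsequence. By monotonicity, the whole sequence $L_t(y^*)$ tends to zero. Finally, $b^{N-1}\|y_i(t)-y^*\|^2\le L_t(y^*)$ by Lemma 1. ∎

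**Remark 2** The proof does not require monotone step sizes, which Xu et al. (2023) use in their inequality (19). It also applies unchanged to nondifferentiable convex $f_i:\mathbb R^n\to\mathbb R$, with subgradients in (3b) and with $M$ bounding the subgradients of each $f_i$ on $Y_i$.

### 3.4 Convergence without regularity

Lemma 2 does not use (2), so it also shows what remains true under compactness alone. We combine it with a known type of argument for slowly vanishing parameters (cf. Cabot, 2005; Solodov, 2007; Wang et al., 2018).

**Theorem 2** Under Assumptions 1 and 2, there are points $z(t)\in Y^*$ such that the iterates of algorithm (3) satisfy $\|y_i(t)-z(t)\|\to0$ for every $i$. In particular, if problem (1) has a unique solution, all $y_i(t)$ converge to it.

**Proof** Let $z(t)$ minimize $V_t$ over $Y^*$, and put $W(t)=V_t(z(t))$. By Lemma 1, it suffices to show that $W(t)\to0$. Fix $\varepsilon>0$. We claim that there are $\eta>0$ and $T$ such that, for all $t\ge T$,

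$$W(t+1)\ge\varepsilon\quad\Longrightarrow\quad W(t+1)\le W(t)-\eta\,\alpha(t).\tag{7}$$

Otherwise, there are times $t_k\to\infty$ with $W(t_k+1)\ge\varepsilon$ and $W(t_k+1)-W(t_k)>-\alpha(t_k)/k$. Apply (4) with $z=z(t)$ and use $W(t+1)\le V_{t+1}(z(t))$. At $t=t_k$, this gives

$$\frac{c\,\delta^2(t)}{\alpha(t)}+2\big(f(s(t))-f^*\big)\le2NM\big(2\delta(t)+d(t)\big)+\frac1k.\tag{8}$$

The right side is bounded and $\alpha(t_k)\to0$, so $\delta(t_k)\to0$. Along a further subsequence, all $y_i(t_k)$ and $y_i(t_k+1)$ therefore converge to one point $\hat y$, which lies in every $Y_i$. Hence $d(t_k)\to0$ and $s(t_k)\to\hat y$, and (8) shows that $\hat y\in Y^*$. But then $W(t_k+1)\le V_{t_k+1}(\hat y)\to0$, a contradiction. This proves (7).

Since $W\ge0$ and $\sum_t\alpha(t)=\infty$, (7) forces $W(t)<\varepsilon$ at some $t\ge T$. It also prevents $W$ from returning to $[\varepsilon,\infty)$ afterwards. ∎

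## 4 A counterexample without regularity

This section shows that (2) cannot be deleted from Theorem 1, even for two agents with linear objectives. Write points of $\mathbb R^3$ as $(p,q,r)$, and let

$$N=2,\qquad f_1(p,q,r)=f_2(p,q,r)=-q,\qquad Y_2=[-1,1]\times[0,1]\times\{0\}.$$

**Proposition 1** Fix any positive column-stochastic $2\times2$ matrix $B$, any step sizes as in Section 3.2, and any initial states. There is a compact convex set $Y_1$ meeting $Y_2$ for which the sequence $y_1(t)$ of algorithm (3) does not converge.

**Proof** Put $\Omega=[-1,1]\times[0,1]^2$ and $S=[-1,1]\times\{0\}\times\{0\}$. The nonempty compact convex subsets of $\Omega$ form a complete space in the Hausdorff metric. Let $\mathcal A$ consist of those $K$ with $K\cap Y_2=S$, and let $\mathcal K$ be the closure of $\mathcal A$. Then $\mathcal K$ is nonempty and complete, and each of its members contains $S$.

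For $K\in\mathcal K$, let $p_K(t)$ be the first coordinate of $y_1(t)$ when $Y_1=K$. The map $(K,u)\mapsto P_K(u)$ is continuous. Indeed, if $(K_k,u_k)\to(K,u)$, every cluster point of $P_{K_k}(u_k)$ lies in $K$ at distance $\operatorname{dist}(u,K)$ from $u$, and so equals $P_K(u)$. By induction on $t$, the iterates at time $t$ depend continuously on $K$. Hence the sets

$$U_{m,\sigma}=\{K\in\mathcal K:\ \sigma p_K(t)>1/2\text{ for some }t\ge m\},\qquad m\in\mathbb N,\ \sigma=\pm1,$$

are open in $\mathcal K$.

To see that they are dense, take $K\in\mathcal A$ and $0<\varepsilon\le1$, and define

$$K^\rho=\operatorname{conv}\big(K\cup\{(\sigma,\varepsilon,\rho)\}\big),\qquad0\le\rho\le1.$$

A convex combination of points of $\Omega$ has $r=0$ only if every point with positive weight has $r=0$. Thus $K^\rho\in\mathcal A$ for $\rho>0$, and letting $\rho\to0$ gives $K^0\in\mathcal K$. For the same reason, $K^0\cap Y_2$ is the triangle with base $S$ and apex $(\sigma,\varepsilon,0)$.

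The apex is the unique minimizer of $f$ on this triangle. Theorem 2 gives $p_{K^0}(t)\to\sigma$, so $K^0\in U_{m,\sigma}$. Moreover, $K^0$ is within Hausdorff distance $\varepsilon$ of $K$, because $(\sigma,0,0)\in K$. Since $\mathcal A$ is dense in $\mathcal K$, so is $U_{m,\sigma}$.

By Baire's theorem, countably many dense open subsets of a nonempty complete metric space have a common element. Choose $Y_1$ in all the $U_{m,\sigma}$. Then $p_{Y_1}(t)>1/2$ infinitely often and $p_{Y_1}(t)<-1/2$ infinitely often. ∎

## 5 Conclusions

Under the regularity inequality used by Xu et al. (2023), their convergence theorem follows from the projection inequality, one path in a graph, and the completion of a square. With compactness alone, the same one-step inequality gives consensus and convergence to the optimal set, but convergence to a single point can fail.
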